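\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mat}{\mathbb{M}}
\newcommand{\E}{{\rm E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}

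\begin{document}

\title{\textbf{Exact approximation thresholds for parallel state-affine reservoirs with polynomial readouts and deterministic or stochastic inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reservoir computers made of arbitrarily many non-interacting state-affine systems with $b$ neurons each, followed by a polynomial readout of degree $d$, are studied. They are shown to uniformly approximate all the Volterra filters of order $s$ if and only if $s\le bd$. For independent and identically distributed inputs and the mean square criterion, the threshold is still $bd$ when the input law has an atom, but it is exactly $b+b^2+\cdots+b^d$ when the law has none. Above these thresholds, products of widely separated inputs are asymptotically orthogonal to everything that the reservoir can compute. For atomless inputs, the longest memory window on which all filters can be approximated is also determined and equals $2(b+b^2+\cdots+b^d)$.
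\end{abstract}

\section{Introduction}

A {\bfi non-homogeneous state-affine system (SAS)} with $N$ {\bfi neurons} is a reservoir that processes a signal $z_t\in[-1,1]$ through the recursion
\begin{equation}\label{sas}
\bx_t=p(z_t)\bx_{t-1}+q(z_t),\qquad \bx_t\in\R^N,
\end{equation}
where $p$ and $q$ are polynomials with matrix and vector coefficients. The output is $y_t=h(\bx_t)$, for a static {\bfi readout} $h$.

Grigoryeva and Ortega \cite{GO} found two opposite ways of approximating every fading memory filter with such systems. In the first, the neurons do not interact and the readout is a polynomial of arbitrary degree \cite[Corollary 3.4]{GO}. In the second, the readout is linear and arbitrarily many neurons interact \cite[Theorem 3.12]{GO}. The two are linked by a tensor product construction \cite[Proposition 3.10]{GO} that trades a multiplication in the readout for a larger reservoir.

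This paper asks for the rate of exchange between those two resources. Suppose that the neurons interact only within {\bfi modules} of size $b$, that any number of modules can be run in parallel, and that the readout has degree $d$. {\it Up to which order can all Volterra filters be approximated?} By a {\bfi Volterra filter of order $s$} we mean a polynomial of degree at most $s$ in finitely many, arbitrarily remote, inputs. We prove that the largest such order is
\begin{equation}\label{answer}
\begin{cases}
bd & \text{for uniform approximation,}\\
bd & \text{in mean square, for i.i.d.\ inputs whose law has an atom,}\\
b+b^2+\cdots+b^d & \text{in mean square, for i.i.d.\ inputs whose law has no atoms.}
\end{cases}
\end{equation}
Constant inputs are excluded in the second line. For two-neuron modules and a readout of degree ten, the two values are $20$ and $2046$. The deterministic-stochastic transfer principle \cite[Theorem 4.4]{GO} says that random inputs change nothing when errors are measured in $L^\infty$. According to \eqref{answer}, they can make an exponential difference in $L^2$.

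Both values count eigenvalues. While the input repeats one value, a product of $d$ modules evolves by powers of a Kronecker product of $d$ matrices, whose spectrum has only $bd$ free parameters. Repeated values are always present in the worst case, and they keep occurring when the input law has an atom. If no value is ever repeated, then an average over modules can imitate an arbitrary linear combination of Kronecker products. The product of $k$ modules then contributes $b^k$ free eigenvalues, for each $k\le d$.

Most earlier work on these systems gives sufficient conditions for universality. State-affine realization theory goes back to \cite{Sontag}, and the use of fading memory in approximation to \cite{BC}. The results of \cite{GO} were extended to integral criteria in \cite{GoO}, and finite Volterra series were realized by explicit SAS in \cite{CGGOT}. Non-interacting subsystems with polynomial readouts appear in quantum reservoir computing \cite{CN}. In all these works either the number of interacting neurons or the complexity of the readout is unbounded.

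The closest results with restricted interactions concern selective state-space models, which are also state-affine. Muca Cirone et al.\ \cite[Theorem 4.3]{Cirone} describe the uniform closure of diagonal systems with linear readouts in continuous time, the analog of our case $b=d=1$, and show that they are not universal. In the same setting, Walker et al.\ \cite[Theorem 4.1]{Walker} prove that block-diagonal systems are universal when the largest block size tends to infinity. Soh \cite{Soh} determines, for one specific optical reservoir, the uniform closure at each readout degree. We are not aware of earlier sharp thresholds in terms of $b$ and $d$, or of a gap of this kind between the uniform and the mean square criteria.

Several tools come from the theory of polynomial identities. We use the Amitsur--Levitzki theorem and the staircase of matrix units that shows its sharpness \cite{AL}; see \cite{Worrell} for an application of that theorem to automata. The passage from a relation among eigenvalues to a matrix identity is the classical device used in \cite{Formanek}. Our random construction is a form of polarization and, like color-coding \cite{AYZ}, it relies on distinct letters receiving independent labels.

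The results are organized as follows:
\begin{itemize}
\item Section \ref{prelim} defines the reservoir families and states two approximation lemmas, as well as the spectral obstruction behind the upper bounds in \eqref{answer}.
\item Section \ref{det} treats uniform approximation. Theorem \ref{detorder} is the first line of \eqref{answer}.
\item Section \ref{sto} treats stochastic inputs. Theorem \ref{simulation} identifies the closure of the family for any input process without repeated values, and Theorem \ref{stoorder} gives the other two lines of \eqref{answer}. We then find the exact memory window for atomless inputs and deduce error bounds for Lipschitz filters.
\end{itemize}
The proofs are in the appendices.

\section{Notation, definitions, and preliminary results}\label{prelim}

\paragraph{Matrices and functionals.}
We write $\Mat_{m,n}$ for the real $m\times n$ matrices, $\Mat_n:=\Mat_{n,n}$, $E_{ij}$ for the matrix units, and $\be_i$ for the canonical basis vectors. Vectors carry the Euclidean norm and matrices the spectral norm. Let $I:=[-1,1]$. For a matrix-valued function $p$ on $I$ we set $\|p\|:=\sup_{z\in I}\|p(z)\|$.

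The inputs $\bz=(\ldots,z_{-1},z_0)$ form the compact product space $K:=I^{\mathbb{Z}_-}$. Causal and time-invariant filters are identified with functionals on $K$. If $w_t\in(0,1]$ decreases to zero, the weighted norm $\|\bz\|_w:=\sup_{t\ge0}w_t|z_{-t}|$ induces the product topology on $K$. The {\bfi fading memory functionals} are therefore the elements of $C(K)$, which we endow with the supremum norm. Bars denote closures in that norm.

\paragraph{Parallel state-affine reservoirs.}
Fix $r\in(0,1)$; none of the results depends on its value. A {\bfi module} is a SAS \eqref{sas} with $\|p\|<r$. It has a unique bounded solution, whose value at time zero is
\begin{equation}\label{series}
\bx^{p,q}(\bz)=\sum_{j=0}^\infty p(z_0)p(z_{-1})\cdots p(z_{-j+1})\,q(z_{-j}).
\end{equation}
The additional bound on $q$ imposed in \cite{GO} can always be met by rescaling the state.

\begin{definition}
For integers $b,d\ge1$, let $\cS_{b,d}$ be the vector space of the functionals $h(\bx^{p_1,q_1},\ldots,\bx^{p_R,q_R})$, where $R$ is arbitrary, each $(p_i,q_i)$ is a module with $b$ neurons, and $h$ is a polynomial of degree at most $d$. Throughout the paper,
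\[
M:=b+b^2+\cdots+b^d .
\]
\end{definition}

Formula \eqref{series} makes sense for continuous $p$ and $q$ with $\|p\|<1$, and it depends continuously on them. By the Weierstrass theorem, $\overline{\cS_{b,d}}$ does not change if the modules are allowed continuous coefficients. Note also that $\overline{\cS_{b,d}}\cdot\overline{\cS_{b,d'}}\subset\overline{\cS_{b,d+d'}}$.

A {\bfi linear representation} of dimension $N$ of a functional $H$ consists of a vector $\bW\in\R^N$ and continuous maps $A:I\to\Mat_N$ and $\bX:K\to\R^N$ such that
\begin{equation}\label{rep}
H=\bW^\top\bX,\qquad \bX(\bz)=A(z_0)\,\bX(\ldots,z_{-2},z_{-1}).
\end{equation}
The space $\cS_{b,d}$ is spanned by products of $d$ affine readouts of modules. Each such product has a linear representation with
\begin{equation}\label{tensor}
A=\tilde p_1\otimes\cdots\otimes\tilde p_d,\quad \bX=\tilde\bx^1\otimes\cdots\otimes\tilde\bx^d,\quad\text{where}\quad
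\tilde p_i:=\begin{pmatrix}1&0\\ q_i&p_i\end{pmatrix},\quad \tilde\bx^i:=\begin{pmatrix}1\\ \bx^{p_i,q_i}\end{pmatrix}.
\end{equation}
This is the product construction of \cite[Proposition 3.10]{GO}.

\paragraph{Target functionals.}
Let $\cV_s$ be the span of the functionals $f(z_{-t_1},\ldots,z_{-t_s})$, with $f$ continuous and with arbitrary {\bfi lags} $0\le t_1<\cdots<t_s$. It contains all the Volterra filters of order $s$. We encode the lags by their {\bfi gaps}
\[
\bg=(g_1,\ldots,g_s),\qquad g_k:=t_k-t_{k-1}-1,\qquad t_0:=-1,
\]
and we write $\bg\to\infty$ when $\min_kg_k\to\infty$. Let $\cW_n$ be the space of continuous functions of the {\bfi window} $(z_{-n+1},\ldots,z_0)$, with $\cW_0$ the constants. For $f_1,\ldots,f_l\in C(I)$ put
\[
\Sigma_{i,j}(f_1,\ldots,f_l):=\sum_{i\le t_1<\cdots<t_l<j}f_1(z_{-t_1})\cdots f_l(z_{-t_l}),
\]
which is understood to be $1$ when $l=0$.

The first lemma isolates the terms of \eqref{series}. The second describes what sums of triangular modules can do.

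\begin{lemma}\label{scaling}
Let $V\subset\Mat_N$ be a subspace, $\cX\subset C(K)$ a closed subspace, and $\rho\in(0,1)$. Suppose that $\bW^\top\bx^{p,q}\in\cX$ for all $\bW$ and all polynomials $p:I\to V$ and $q:I\to\R^N$ with $\|p\|,\|q\|\le\rho$. Then
\begin{equation}\label{term}
\bW^\top p(z_0)\cdots p(z_{-j+1})q(z_{-j})\in\cX
\end{equation}
for all $\bW$, all $j\ge0$, and all continuous $p:I\to V$ and $q:I\to\R^N$. In particular, $\bW^\top\bx^{p,q}\in\cX$ for all such $p$ and $q$ with $\|p\|<1$.
\end{lemma}

\begin{lemma}\label{triangular}
Suppose that a closed subspace $\cX\subset C(K)$ contains the linear readouts of all the $N$-neuron modules with lower triangular $p$. Then $\cX$ contains $\cV_N$, $\cW_{2N}$, and all the functionals $\Sigma_{0,j}(f_1,\ldots,f_l)f_0(z_{-j})$ with $j\ge0$, $0\le l\le2N-1$, and $f_0,\ldots,f_l\in C(I)$.
\end{lemma}

\paragraph{Independent inputs and the spectral obstruction.}
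Let $\nu$ be a probability measure on $I$ that is not a point mass, and let the inputs $z_t$ be i.i.d.\ with law $\nu$. Fix $\phi_1,\ldots,\phi_s\in C(I)$ with mean zero and variance one under $\nu$, and define
\begin{equation}\label{Phi}
\Phi_\bg(\bz):=\phi_1(z_{-t_1})\cdots\phi_s(z_{-t_s})\in\cV_s .
\end{equation}
As $\bg$ varies, these functionals form an orthonormal family. They are Volterra filters of order $s$ when the $\phi_k$ are affine.

\begin{lemma}[Spectral obstruction]\label{obstruction}
Let $\mathcal H$ be the span of a family of functionals with linear representations \eqref{rep} of a common dimension $N$. Let $\psi:I\to\R$ be bounded and measurable with $\int\psi\,d\nu=1$. Suppose that there is a finite set $\Lambda$ of real polynomials in $m$ variables with the following property: for each member of the family there exists $\theta\in\mathbb{C}^m$ such that all the eigenvalues of
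\[
D:=\int A(z)\psi(z)\,d\nu(z)
\]
belong to $\{\lambda(\theta)\mid\lambda\in\Lambda\}$. If $s>m$, then $\dist_{L^2}(\Phi_\bg,\mathcal H)\to1$ as $\bg\to\infty$. Moreover, $\Phi_\bg$ lies outside the $L^1$ closure of $\mathcal H$ as soon as all its gaps are large enough.
\end{lemma}

\section{Approximation thresholds in the deterministic setup}\label{det}

By Lemma \ref{triangular}, linear readouts reach order $b$, so products of $d$ of them reach order $bd$. The next theorem shows that nothing more can be achieved uniformly. Already at order $bd+1$, the best approximation of a monomial with large gaps is asymptotically no better than the zero functional.

\begin{theorem}[Volterra order for uniform approximation]\label{detorder}
\mbox{}
\begin{description}
\item[(i)] If $s\le bd$, then $\cV_s\subset\overline{\cS_{b,d}}$.
\item[(ii)] If $s>bd$, then
\[
\inf_{H\in\cS_{b,d}}\ \sup_{\bz\in K}\,|z_{-t_1}\cdots z_{-t_s}-H(\bz)|\longrightarrow1\qquad\text{as }\bg\to\infty .
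\]
\end{description}
\end{theorem}

In particular, no family $\cS_{b,d}$ is universal. For $b=d=1$ this shows that the diagonal subfamily, which is universal among linear reservoirs with polynomial readouts \cite{GO}, has no universal counterpart among SAS with linear readouts.

One can also limit the memory of the target instead of its order. For fixed $b$, the longest window that can be handled uniformly is linear in $d$, up to a logarithm.

\begin{proposition}\label{detwindow}
We have $\cW_{2bd}\subset\overline{\cS_{b,d}}$. On the other hand, let
\[
n_*:=12\,b(b+1)\,d\,\lceil\log_2(2d)\rceil ,
\]
and for $\omega\in\{-1,1\}^{n_*}$ let $\bz^\omega:=(\ldots,0,0,\omega)\in K$. There are real numbers $c_\omega$, not all zero, such that $\sum_\omega c_\omega H(\bz^\omega)=0$ for all $H\in\cS_{b,d}$. Hence $\cW_{n_*}\not\subset\overline{\cS_{b,d}}$.
\end{proposition}

\section{Approximation thresholds in the stochastic setup}\label{sto}

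We now fix a $K$-valued input process $\bz$ and measure errors with the norm $\E[|H(\bz)|^\alpha]^{1/\alpha}$ of $L^\alpha$, where $1\le\alpha<\infty$. We say that the process has {\bfi no ties} if $\mathbb{P}(z_t=z_{t'})=0$ whenever $t\ne t'$. This requires neither independence nor stationarity.

\paragraph{Small modules simulate exponentially larger ones.}
Let $\cT_{b,d}$ be the span of the constants and of the {\it linear} readouts of the $M$-neuron modules whose matrix $p$ is block lower triangular, with diagonal blocks of sizes $b,b^2,\ldots,b^d$. Define
\[
K(n,\delta):=\{\bz\in K\mid |z_{-t}-z_{-t'}|\ge\delta\ \text{ for all }0\le t<t'<n\}.
\]
We call $F\in C(K)$ {\bfi approximable away from ties} when for each $\eta>0$ there exist $n$ and $C$ such that, for every $\delta>0$, some $H\in\cS_{b,d}$ satisfies
\begin{equation}\label{offties}
|H|\le C\ \text{ on }K\qquad\text{and}\qquad|F-H|\le\eta\ \text{ on }K(n,\delta).
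\end{equation}

\begin{theorem}[Simulation theorem]\label{simulation}
\mbox{}
\begin{description}
\item[(i)] $\cS_{b,d}\subset\cT_{b,d}\subset\cS_{M,1}$.
\item[(ii)] All the elements of $\cT_{b,d}$, $\cV_M$, and $\cW_{2M}$ are approximable away from ties.
\item[(iii)] For any input process with no ties and any $1\le\alpha<\infty$, the spaces $\cS_{b,d}$ and $\cT_{b,d}$ have the same closure in $L^\alpha$. This closure contains $\cV_M$ and $\cW_{2M}$.
\end{description}
\end{theorem}

For example, in the absence of ties, two-neuron modules with a readout of degree $d$ approximate every linear readout of every fully connected module with $2^d$ neurons.

\paragraph{The threshold for independent inputs.}
The following result shows that the threshold depends on the input law only through the presence of an atom.

\begin{theorem}[Volterra order for independent inputs]\label{stoorder}
Let the inputs be i.i.d.\ with a law $\nu$ on $I$ that is not a point mass, and set
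\[
s_\nu:=\begin{cases}bd&\text{if $\nu$ has an atom,}\\ b+b^2+\cdots+b^d&\text{if $\nu$ has no atoms.}\end{cases}
\]
\begin{description}
\item[(i)] If $s\le s_\nu$, then $\cV_s$ is contained in the $L^\alpha$ closure of $\cS_{b,d}$, for all $1\le\alpha<\infty$.
\item[(ii)] If $s>s_\nu$, then the functionals \eqref{Phi} satisfy $\dist_{L^2}(\Phi_\bg,\cS_{b,d})\to1$ as $\bg\to\infty$. When all the gaps are large enough, $\Phi_\bg$ is not in the $L^\alpha$ closure of $\cS_{b,d}$ for any $\alpha\ge1$.
\end{description}
\end{theorem}

\begin{remark}\normalfont
The number $1-\dist_{L^2}(\Phi_\bg,\cS_{b,d})^2$ is the supremum over the family of the {\bfi capacity} of \cite{Dambre} for the task $\Phi_\bg$. Theorem \ref{stoorder} is a zero-one law for this quantity: it equals one for all lags if $s\le s_\nu$, and otherwise it tends to zero as the gaps grow. The mass of the atom only affects how large the gaps have to be.
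\end{remark}

\begin{remark}\normalfont
For $\alpha=\infty$ the threshold is $bd$ for every such $\nu$, in agreement with the transfer principle of \cite{GO}. Indeed, the $L^\infty$ norm of a continuous functional is its supremum over $(\operatorname{supp}\nu)^{\mathbb{Z}_-}$. It is bounded above by the uniform norm, and below by the $L^2$ norm for a two-point law carried by $\operatorname{supp}\nu$.
\end{remark}

\begin{remark}\label{degree}\normalfont
{\bf The gain requires coefficients of unbounded degree.} Let $\nu$ be atomless and suppose that all the polynomials $p_i$ and $q_i$ have degree at most $k$. The $L^2(\nu)$ inner product is non-degenerate on polynomials, so there is a polynomial $\psi$ with $\int f\psi\,d\nu=f(0)$ for all polynomials $f$ of degree at most $dk$. For the representations \eqref{tensor} this gives $D=A(0)$, and Lemma \ref{obstruction} applies with $m=bd$ exactly as in Appendix \ref{proofdet}. No order above $bd$ is then attained.
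\end{remark}

\begin{remark}\normalfont
{\bf Dithering.} Ties in a deterministic input can be broken by adding noise. Let $\mathbf u$ be i.i.d.\ and uniform on $I$, and let $\bz^\sigma:=(1-\sigma)\bz+\sigma\mathbf u$ with $0<\sigma<1$. Then $\mathbb{P}(\bz^\sigma\notin K(n,\delta))\le\binom n2\delta/\sigma$ for every $\bz\in K$. If $F\in\cV_M+\cW_{2M}$ and $\eta>0$, the uniform continuity of $F$ and \eqref{offties} give, for each small enough $\sigma$, an element $H\in\cS_{b,d}$ with
\[
\sup_{\bz\in K}\E\,|F(\bz)-H(\bz^\sigma)|<\eta .
\]
The exponential threshold is thus available for all inputs at once, if the error is averaged over an arbitrarily weak input noise.
\end{remark}

\paragraph{Memory windows and error bounds.}
For atomless inputs the window can be computed exactly as well.

\begin{theorem}[Memory window for atomless inputs]\label{stowindow}
Let the inputs be i.i.d.\ with an atomless law and let $1\le\alpha<\infty$. Then $\cW_n$ is contained in the $L^\alpha$ closure of $\cS_{b,d}$ if and only if $n\le2(b+b^2+\cdots+b^d)$.
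\end{theorem}

These statements translate into error bounds for targets with infinite memory. Let ${\rm Lip}_w$ be the set of functionals with $|F(\bz)-F(\bz')|\le\|\bz-\bz'\|_w$. For i.i.d.\ inputs that are uniform on $I$, put
\[
e_\alpha(b,d):=\sup_{F\in{\rm Lip}_w}\dist_{L^\alpha}(F,\cS_{b,d}),\qquad1\le\alpha\le\infty .
\]
These inputs have full support, so $e_\infty$ is the error of uniform approximation.

\begin{corollary}\label{rates}
For $1\le\alpha<\infty$,
\[
\frac{w_{2M}}{8M^2}\le e_\alpha(b,d)\le w_{2M},\qquad\text{whereas}\qquad w_{n_*}\le e_\infty(b,d)\le w_{2bd}.
\]
In particular, if $w_t=\lambda^t$ with $0<\lambda<1$ and $b\ge2$ is fixed, then $e_\alpha(b,d)=\exp(-\Theta(b^d))$ and $e_\infty(b,d)\ge\exp(-O(d\log d))$ as $d\to\infty$.
\end{corollary}

\section{Conclusion}

We have determined the Volterra order that parallel state-affine reservoirs can reach, for every module size and readout degree. It is $bd$ in the worst case and for i.i.d.\ inputs with an atom, and it is $b+b^2+\cdots+b^d$ for atomless i.i.d.\ inputs. In the latter case the family has the same closure as a family of block triangular systems of that size with linear readouts, and its memory window is exactly twice its order.

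Two quantitative questions remain open. The window for uniform approximation has been located only up to a factor $O(b\log 2d)$. Moreover, the number of modules and the degrees of their coefficients are unrestricted in our statements. Remark \ref{degree} shows that the degrees must grow in order to go beyond order $bd$, but we have not estimated how fast either resource has to grow with the accuracy.

\section{Appendices}

\subsection{Proof of Lemma \ref{scaling}}

Let $p:I\to V$ and $q$ be polynomials and call $h_j$ the functional in \eqref{term}. For all small real $\tau$, the functional $\bW^\top\bx^{\tau p,\tau q}=\sum_j\tau^{j+1}h_j$ belongs to $\cX$. Its image in the Banach space $C(K)/\cX$ is a convergent power series in $\tau$ that vanishes near zero. All its coefficients vanish, that is, $h_j\in\cX$. Uniform approximation by polynomials extends this to continuous $p$ and $q$. The last claim follows from the uniform convergence of \eqref{series}. \quad$\blacksquare$

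\subsection{Proof of Lemma \ref{triangular}}

Reversing the order of the neurons exchanges lower and upper triangular matrices. By Lemma \ref{scaling}, \eqref{term} therefore holds for all continuous upper triangular $p$ and all continuous $q$. We use twice the fact that a polynomial in real variables $u_k$ that takes its values in $\cX$ has its coefficients in $\cX$.

Given lags $t_1<\cdots<t_N$ with gaps $\bg$ and $f_1,\ldots,f_N\in C(I)$, take in \eqref{term}
\[
p={\rm diag}(u_1,\ldots,u_N)+\sum_{k=1}^{N-1}f_kE_{k,k+1},\qquad q=f_N\be_N,\qquad\bW=\be_1,\qquad j=t_N .
\]
The result is a sum over the paths of $j$ steps from $1$ to $N$ that either stay at $k$, with weight $u_k$, or move from $k$ to $k+1$. The coefficient of $u_1^{g_1}\cdots u_N^{g_N}$ comes from a single path and equals $\prod_kf_k(z_{-t_k})$. These products span a dense subspace of the continuous functions of $(z_{-t_1},\ldots,z_{-t_N})$, so $\cV_N\subset\cX$.

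Next, let $(Z_1,\ldots,Z_{2N-1}):=(E_{11},E_{12},E_{22},E_{23},\ldots,E_{NN})$ be the staircase. If $k\ne k'$ and $Z_kZ_{k'}\ne0$, then $k<k'$. The only ordering of $Z_1,\ldots,Z_l$ with a non-zero product is hence the increasing one, and that product is a matrix unit in the first row. Take
\[
p=\mathbb{I}_N+\sum_{k=1}^lu_kf_kZ_k,\qquad q=f_0\,(1,\ldots,1)^\top,\qquad\bW=\be_1 .
\]
The coefficient of $u_1\cdots u_l$ in \eqref{term} is $\Sigma_{0,j}(f_1,\ldots,f_l)f_0(z_{-j})$. For $l=j=2N-1$ this is an arbitrary product of continuous functions of $z_0,\ldots,z_{-2N+1}$, so $\cW_{2N}\subset\cX$. \quad$\blacksquare$

\subsection{Proof of Lemma \ref{obstruction}}

Fix $\eta\in(0,1)$. For every $\bg$ with large enough entries we construct a bounded measurable $\Psi$ such that
\begin{equation}\label{goal}
\E[H\Psi]=0\ \text{ for all }H\in\mathcal H,\qquad\|\Psi-\Phi_\bg\|_{L^2}<\eta .
\end{equation}
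This suffices. Indeed, \eqref{goal} implies that the orthogonal projection of $\Phi_\bg$ onto the $L^2$ closure of $\mathcal H$ has norm less than $\eta$. It also implies that $\E[\Phi_\bg\Psi]>1-\eta>0$, which excludes $\Phi_\bg$ from the $L^1$ closure because $\Psi$ is bounded.

\medskip\noindent{\bf Step 1: a matrix identity.}
Since $s>m$, any $s$-tuple of elements of $\Lambda$, repetitions allowed, satisfies a non-zero real polynomial relation. Let $G_0(\mu_1,\ldots,\mu_s)$ be the product of one such relation for each tuple. Then $G_0\ne0$ and, for every member of the family, $G_0$ vanishes on all the $s$-tuples of eigenvalues of $D$.

Let $D_k$ act as $D$ on the $k$-th factor of $(\mathbb{C}^N)^{\otimes s}$. In a basis that triangularizes $D$, the matrix $G_0(D_1,\ldots,D_s)$ is triangular with zero diagonal. Hence $G:=G_0^{N^s}$ satisfies $G(D_1,\ldots,D_s)=0$. If $\sum_\bj c_\bj\mu_1^{j_1}\cdots\mu_s^{j_s}$ is any polynomial multiple of $G$, it follows that $\sum_\bj c_\bj D^{j_1}\otimes\cdots\otimes D^{j_s}=0$. By multilinearity,
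\begin{equation}\label{identity}
\sum_\bj c_\bj\,U_0D^{j_1}U_1D^{j_2}\cdots D^{j_s}U_s=0\qquad\text{for all }U_0,\ldots,U_s\in\Mat_N .
\end{equation}

\noindent{\bf Step 2: concentrating the coefficients.}
The multiples of $G$ by Laurent polynomials are dense in $L^2(\mathbb{T}^s)$. To see this, note that if $f$ is orthogonal to all of them, then $f\overline G$ has vanishing Fourier coefficients, and $G\ne0$ almost everywhere on the torus. Choose a Laurent polynomial $Q$ with $\|QG-1\|_{L^2(\mathbb{T}^s)}<\eta/2$. By Parseval's identity we may replace the coefficients of $Q$ by their real parts. Multiplying by $(\mu_1\cdots\mu_s)^J$, with $J$ large, we obtain a real polynomial multiple of $G$ whose coefficients satisfy
\begin{equation}\label{concentrate}
|c_{\mathbf J}-1|^2+\sum_{\bj\ne\mathbf J}|c_\bj|^2<\eta^2/4,\qquad\mathbf J:=(J,\ldots,J).
\end{equation}
These finitely many coefficients are fixed from now on. They are the same for all the members of the family.

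\medskip\noindent{\bf Step 3: placing the identity inside the gaps.}
Let $L\ge1$ and suppose that $g_k\ge J+L$ for all $k$. For each $\bj$ with $c_\bj\ne0$, let $\bg(\bj):=\bg-\mathbf J+\bj$ and let $t_k(\bj)$ be the corresponding lags, with $t_0(\bj)=-1$. Define
\[
Y_k^\bj:=\frac1L\sum_{l=0}^{L-1}\ \prod_{i=1}^{j_k}\psi\big(z_{-(t_{k-1}(\bj)+l+i)}\big),\qquad
\Psi:=\sum_\bj c_\bj\,\Phi_{\bg(\bj)}\prod_{k=1}^sY_k^\bj .
\]
The variable $Y_k^\bj$ involves only lags strictly between $t_{k-1}(\bj)$ and $t_k(\bj)$.

Let $H$ be a member of the family, and put $\bar A:=\int A\,d\nu$ and $B_k:=\int A\phi_k\,d\nu$. We iterate \eqref{rep} up to the lag $t_s(\bj)$ and use that the inputs are i.i.d. This gives
\[
\E[H\Psi]=\frac1{L^s}\sum_{l_1,\ldots,l_s=0}^{L-1}\ \sum_\bj c_\bj\,\bW^\top\prod_{k=1}^s\Big(\bar A^{\,l_k}D^{j_k}\bar A^{\,g_k-J-l_k}B_k\Big)\,\E[\bX],
\]
with the product ordered from left to right. Only the powers of $D$ depend on $\bj$, so each inner sum vanishes by \eqref{identity}. This is the first part of \eqref{goal}.

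\medskip\noindent{\bf Step 4: the distance to $\Phi_\bg$.}
The variable $Y_k^\bj$ is an average of $L$ terms that have mean one and are bounded by $\|\psi\|_\infty^{j_k}$. Two terms are independent if their indices differ by at least $j_k$. Hence $\operatorname{Var}Y_k^\bj\le2j_k\|\psi\|_\infty^{2j_k}/L$. For fixed $\bj$, the variables $\Phi_{\bg(\bj)},Y_1^\bj,\ldots,Y_s^\bj$ are independent, so
\[
\Big\|\Phi_{\bg(\bj)}\Big(\prod_kY_k^\bj-1\Big)\Big\|_{L^2}^2=\prod_k\big(1+\operatorname{Var}Y_k^\bj\big)-1 .
\]
We can therefore choose $L$, independently of $\bg$, so that $\|\Psi-\sum_\bj c_\bj\Phi_{\bg(\bj)}\|_{L^2}<\eta/2$. Finally, orthonormality and \eqref{concentrate} give $\|\sum_\bj c_\bj\Phi_{\bg(\bj)}-\Phi_\bg\|_{L^2}<\eta/2$. This completes the proof of \eqref{goal}. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{detorder}}\label{proofdet}

{\bf (i)} Lemma \ref{triangular} gives $\cV_b\subset\overline{\cS_{b,1}}$. A product of $bd$ functions of one input each is a product of $d$ elements of $\cV_b$, so it belongs to $\overline{\cS_{b,d}}$. Such products span a dense subspace of $\cV_{bd}$, which contains $\cV_s$.

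\medskip\noindent{\bf (ii)} Let $\nu$ be any law that has an atom $a$ and is not a point mass. We apply Lemma \ref{obstruction} to the representations \eqref{tensor}, with $\psi:=\mathbf 1_{\{a\}}/\nu(\{a\})$. In this case $D=\tilde p_1(a)\otimes\cdots\otimes\tilde p_d(a)$. Let $\theta_{i,1},\ldots,\theta_{i,b}$ be the eigenvalues of $p_i(a)$ and set $\theta_{i,0}:=1$. The eigenvalues of $D$ are the monomials
\[
\theta_{1,k_1}\theta_{2,k_2}\cdots\theta_{d,k_d},\qquad0\le k_i\le b,
\]
so the hypothesis of the lemma holds with $m=bd$.

Take now $\nu$ uniform on $\{-1,1\}$ and $\phi_k(z)=z$. The uniform distance in the statement is at least the $L^2$ distance, which tends to one. It is at most one because $0\in\cS_{b,d}$. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{detwindow}}

We prove the inclusion by induction on $d$. It is trivial for $d=0$, with $\cS_{b,0}$ the constants. Let $m:=2b(d-1)$ and assume that $\cW_m\subset\overline{\cS_{b,d-1}}$. The vector space
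\[
\mathcal Y:=\{F\in C(K)\mid F\cdot\cW_m\subset\overline{\cS_{b,d}}\}
\]
contains $\overline{\cS_{b,1}}$ and is stable under multiplication by $\cW_m$. Let $j:=m+2b-1$. Splitting the sum at the lag $m$ gives
\[
\Sigma_{0,j}(f_1,\ldots,f_l)=\Sigma_{m,j}(f_1,\ldots,f_l)+\sum_{k=1}^l\Sigma_{0,m}(f_1,\ldots,f_k)\,\Sigma_{m,j}(f_{k+1},\ldots,f_l),
\]
where the factors $\Sigma_{0,m}$ belong to $\cW_m$. By Lemma \ref{triangular} and induction on $l$, we get $\Sigma_{m,j}(f_1,\ldots,f_l)f_0(z_{-j})\in\mathcal Y$ for all $l\le2b-1$. For $l=2b-1$ this is an arbitrary product of continuous functions of $z_{-m},\ldots,z_{-j}$. Hence $\cW_{m+2b}\subset\overline{\cS_{b,d}}$.

For the second claim, let $n:=n_*$, $k:=2b(b+1)$, $L:=\lceil\log_2(2d)\rceil$, and $y:=n/k=6dL$. On the inputs $\bz^\omega$, an affine readout of a module is a fixed linear combination of the entries of $\tilde p(z^\omega_0)\cdots\tilde p(z^\omega_{-n+1})$. Each entry is a polynomial of degree at most $n$ in the $k$ entries of $p(\pm1)$ and $q(\pm1)$, with coefficients that depend only on $\omega$. As functions of $\omega$, all these readouts therefore lie in one space of dimension at most
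\[
(b+1)^2\binom{n+k}{k}\le\big(2e(1+y)\big)^k .
\]
Since $1\le L\le d$, we have $2e(1+y)\le14e\,d^2\le10\cdot2^{2L}<2^{6L}$. The products of $d$ such readouts thus span a space of dimension less than $2^{6Lkd}=2^n$. Any non-zero vector $(c_\omega)$ orthogonal to that space has the required property. Every function of $\omega$ is the restriction of an element of $\cW_n$, so $\cW_n\not\subset\overline{\cS_{b,d}}$. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{simulation}}

{\bf Proof of part (i).} The second inclusion is clear. For the first, let $H$ be a product with representation \eqref{tensor}. By \eqref{series},
\begin{equation}\label{limit}
H(\bz)=\lim_{n\to\infty}\bW^\top A(z_0)\cdots A(z_{-n})\,\mathbf v,\qquad\mathbf v:=(1,\mathbf 0)^{\otimes d}.
\end{equation}
Write $(\R\oplus\R^b)^{\otimes d}=\bigoplus_{S\subset\{1,\ldots,d\}}V_S$, where $V_S$ has the factor $\R^b$ in the positions that belong to $S$. Then $\dim V_S=b^{|S|}$ and $\mathbf v$ spans $V_\emptyset$. The block of $A$ from $V_S$ to $V_{S'}$ vanishes unless $S\subset S'$, and the diagonal block on $V_S$ is $\bigotimes_{i\in S}p_i$.

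When expanded in blocks, the product in \eqref{limit} is a sum over non-decreasing sequences of sets that start at $\emptyset$. The non-empty sets in each sequence form a chain. For a possibly empty chain $\mathcal C$ of non-empty sets, let $A_{\mathcal C}$ be the compression of $A$ to $V_\emptyset\oplus\bigoplus_{S\in\mathcal C}V_S$. Let $H_{\mathcal C,n}$ be the product in \eqref{limit} with $A_{\mathcal C}$ in place of $A$. It is the sum over the sequences that stay in $\mathcal C\cup\{\emptyset\}$. By inclusion and exclusion, the sum over the sequences whose chain is exactly $\mathcal C$ equals $\sum_{\mathcal C'\subset\mathcal C}(-1)^{|\mathcal C\setminus\mathcal C'|}H_{\mathcal C',n}$. It hence suffices to show that each $H_{\mathcal C,n}$ converges to an element of $\cT_{b,d}$.

We have $A_{\mathcal C}=\left(\begin{smallmatrix}1&0\\ q&p\end{smallmatrix}\right)$, with $p$ block lower triangular. A chain has at most one set of each cardinality $k$. After adding zero blocks for the missing cardinalities, the diagonal blocks of $p$ have sizes $b,\ldots,b^d$ and norms less than $r$. Rescale the $k$-th group of coordinates by $\tau^k$. The diagonal blocks do not change and the others tend to zero with $\tau$, so $\|p\|<r$ for small $\tau>0$. Then $(p,q)$ is one of the modules that define $\cT_{b,d}$, and $H_{\mathcal C,n}$ converges to an affine readout of it.

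\medskip\noindent{\bf Proof of part (ii).} The functionals that are approximable away from ties form a closed subspace $\cX\subset C(K)$ that contains the constants. It is enough to prove that $\cT_{b,d}\subset\cX$, since Lemma \ref{triangular} with $N=M$ then yields the other two inclusions. By Lemma \ref{scaling}, we only need to treat block lower triangular modules with $\|p\|,\|q\|\le\rho$, for a constant $\rho\le r/2$ that will depend only on $b$, $d$, and $r$. Write such a module and its readout as
\begin{equation}\label{target}
\by_t^k=\sum_{l=0}^kP_{kl}(z_t)\,\by_{t-1}^l\quad(1\le k\le d),\qquad\by^0_t:=1,\qquad F=\sum_{k=1}^d\bW_k^\top\by_0^k .
\end{equation}
Here $\by^k_t\in(\R^b)^{\otimes k}$, the $P_{k0}$ are the blocks of $q$, and the other $P_{kl}$ are the blocks of $p$. We construct $d$ random modules with $b$ neurons whose expected tensor products follow \eqref{target} away from ties.

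\medskip\noindent{\bf Step 1: random coefficients.}
Fix $\delta>0$. Let $(\chi_c)$ be the finite partition of unity on $I$ by the hat functions of a grid with mesh less than $\delta/2$. With independent uniform signs $\varepsilon_c$, put
\[
\xi(z):=\sum_c\varepsilon_c\sqrt{\chi_c(z)} .
\]
This random function is continuous and satisfies $|\xi|\le\sqrt2$, $\E_\varepsilon[\xi(z)]=0$, and $\E_\varepsilon[\xi(z)^2]=1$. Its values at two points at distance at least $\delta$ involve disjoint sets of signs. Let $\Xi_2,\ldots,\Xi_d$ be $b\times(b+1)$ matrices whose entries are all independent copies of $\xi$.

Let $\pi_0$ and $\pi$ be the projections of $\R\oplus\R^b$ onto its two summands, and define
\[
T_k(z):=\sum_{l=0}^kP_{kl}(z)\,\big(\pi^{\otimes l}\otimes\pi_0^{\otimes(k-l)}\big)\in\Mat_{b,b+1}^{\otimes k}.
\]
For any vectors $\tilde\bx^i=(1,\bx^i)$ we then have
\begin{equation}\label{Tk}
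T_k(\tilde\bx^1\otimes\cdots\otimes\tilde\bx^k)=\sum_{l=0}^kP_{kl}(\bx^1\otimes\cdots\otimes\bx^l),
\end{equation}
where the empty tensor product is $1$. Expand all the factors of $T_k$ but the first in the matrix units of $\Mat_{b,b+1}$:
\[
T_k(z)=\sum_{\gamma=(\gamma_2,\ldots,\gamma_k)}T_{k,\gamma}(z)\otimes E_{\gamma_2}\otimes\cdots\otimes E_{\gamma_k},\qquad T_{k,\gamma}(z)\in\Mat_{b,b+1}.
\]
For $k=1$ the sum has the single term $T_1$. With $\kappa:=r/(2\sqrt{2b(b+1)})$, set
\[
a_1:=\sum_{k=1}^d\kappa^{1-k}\sum_\gamma T_{k,\gamma}\prod_{i=2}^k(\Xi_i)_{\gamma_i},\qquad a_i:=\kappa\,\Xi_i\quad(2\le i\le d).
\]
Then $\|a_i\|\le r/2$ for $i\ge2$. The entries of the $T_{k,\gamma}$ are bounded by $\rho$, so $\|a_1\|\le r/2$ as well if $\rho$ is small enough in terms of $b$, $d$, and $r$. In particular, $\rho$ does not depend on $\delta$.

We claim that
\begin{equation}\label{moments}
\E_\varepsilon[a_1(z)\otimes\cdots\otimes a_k(z)]=T_k(z)\qquad\text{for all $z\in I$ and $1\le k\le d$}.
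\end{equation}
Consider the contribution of the summand of $a_1$ with index $k'$. If $k'\ne k$, it is linear in the centered matrix $\Xi_{\max(k,k')}$, which is independent of the others, so its mean is zero. If $k'=k$, the relations $\E_\varepsilon[(\Xi_i)_{\gamma_i}a_i]=\kappa E_{\gamma_i}$ show that its mean is $T_k$. This proves \eqref{moments}.

\medskip\noindent{\bf Step 2: the averaged readout.}
Write $a_i=(q_i\ \ p_i)$, where $q_i$ is the first column, and define
\[
H:=\sum_{k=1}^d\bW_k^\top\,\E_\varepsilon\big[\bx^{p_1,q_1}\otimes\cdots\otimes\bx^{p_k,q_k}\big].
\]
The expectation is a finite sum and the modules have continuous coefficients, so $H\in\overline{\cS_{b,d}}$. Since $\|p_i\|,\|q_i\|\le1/2$, all the states have norm at most one. Therefore $|H|\le C_0:=\sum_k\|\bW_k\|$.

Fix $n$ and $\bz\in K(n,\delta)$. Start the random modules at $\bx^i_{-n}=\mathbf 0$ and run $\bx_t^i=a_i(z_t)\tilde\bx_{t-1}^i$ for $-n<t\le0$. The tuples $(a_1(z_t),\ldots,a_d(z_t))$ at these $n$ times involve disjoint sets of signs. Each of them is thus independent of the states at time $t-1$. By \eqref{moments} and \eqref{Tk},
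\[
\E_\varepsilon[\bx_t^1\otimes\cdots\otimes\bx_t^k]
=T_k(z_t)\,\E_\varepsilon[\tilde\bx_{t-1}^1\otimes\cdots\otimes\tilde\bx_{t-1}^k]
=\sum_{l=0}^kP_{kl}(z_t)\,\E_\varepsilon[\bx_{t-1}^1\otimes\cdots\otimes\bx_{t-1}^l].
\]
These expectations are hence exactly the solution of \eqref{target} started from zero at time $-n$.

By \eqref{series}, starting from zero at time $-n$ changes the state at time zero by at most $2^{-n}$, both for the target and for each random module. It changes a $k$-fold tensor product of states by at most $k2^{-n}$. Consequently,
\[
|F-H|\le(d+1)\,C_0\,2^{-n}\qquad\text{on }K(n,\delta).
\]
Given $\eta>0$, choose $n$ so that the right-hand side is at most $\eta/2$, and replace $H$ by an element of $\cS_{b,d}$ at uniform distance at most $\eta/2$. Then \eqref{offties} holds with $C=C_0+\eta/2$, and neither $n$ nor $C$ depends on $\delta$.

\medskip\noindent{\bf Proof of part (iii).} By \eqref{offties},
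\[
\|F-H\|_{L^\alpha}\le\eta+\big(C+\sup_K|F|\big)\,\mathbb{P}\big(\bz\notin K(n,\delta)\big)^{1/\alpha}.
\]
When there are no ties, the probability tends to zero with $\delta$. Hence $\cX$ is contained in the $L^\alpha$ closure of $\cS_{b,d}$, and the statement follows from parts (i) and (ii). \quad$\blacksquare$

\subsection{Proof of Theorem \ref{stoorder}}

Suppose that $\nu$ has an atom. Part (i) follows from Theorem \ref{detorder}(i). Part (ii) follows from Lemma \ref{obstruction}, whose hypothesis was verified with $m=bd$ in Appendix \ref{proofdet}.

Suppose now that $\nu$ has no atoms. The inputs then have no ties, so part (i) follows from Theorem \ref{simulation}(iii). For part (ii), recall that $\cS_{b,d}\subset\cS_{M,1}$. The latter space is spanned by functionals that have a linear representation with $A=\left(\begin{smallmatrix}1&0\\ q&p\end{smallmatrix}\right)$ of size $M+1$. For $\psi=1$, the eigenvalues of $D$ are $1$ and the $M$ eigenvalues of $\int p\,d\nu$. Lemma \ref{obstruction} therefore applies to $\cS_{M,1}$, with $m=M$ and $\Lambda=\{1,\theta_1,\ldots,\theta_M\}$. \quad$\blacksquare$

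\subsection{Proof of Theorem \ref{stowindow}}

Sufficiency is contained in Theorem \ref{simulation}(iii). For necessity we use the Amitsur--Levitzki theorem \cite{AL}, which states that
\[
\sum_{\sigma\in S_{2M}}{\rm sgn}(\sigma)\,U_{\sigma(1)}\cdots U_{\sigma(2M)}=0\qquad\text{for all }U_1,\ldots,U_{2M}\in\Mat_M .
\]
Let $\Delta$ be a bounded measurable alternating function of $z_0,\ldots,z_{-2M+1}$, and let $\phi$ be bounded and measurable with mean zero. We claim that
\begin{equation}\label{orth}
\E[H\,\Delta\,\phi(z_{-2M})]=0\qquad\text{for all }H\in\cS_{M,1}\supset\cS_{b,d}.
\end{equation}
An affine readout of an $M$-neuron module is the sum of a function of $z_0,\ldots,z_{-2M+1}$ and of the term $\bW^\top p(z_0)\cdots p(z_{-2M+1})\bx_{-2M}$. The first summand contributes nothing because $\phi$ is centered. By independence, the second contributes
\[
\bW^\top\,\E[\Delta\,p(z_0)\cdots p(z_{-2M+1})]\ \E[\phi(z_{-2M})\bx_{-2M}].
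\]
The inputs are exchangeable and $\Delta$ is alternating. In the first expectation we may thus replace the matrix product by the signed average of all its reorderings, which is zero by the Amitsur--Levitzki theorem. This proves \eqref{orth}.

Take $\Delta=\prod_{0\le t<t'<2M}(z_{-t}-z_{-t'})$ and $\phi(z)=z-\E[z_0]$. Then $\Delta\,\phi(z_{-2M})$ is a bounded element of $\cW_{2M+1}$ that is almost surely non-zero and is orthogonal to $\cS_{b,d}$. It cannot belong to the $L^1$ closure of $\cS_{b,d}$. \quad$\blacksquare$

\subsection{Proof of Corollary \ref{rates}}

Setting $z_{-t}=0$ for all $t\ge n$ turns $F\in{\rm Lip}_w$ into an element of $\cW_n$ at uniform distance at most $w_n$. The upper bounds hence follow from Theorem \ref{stowindow} and Proposition \ref{detwindow}.

For the lower bound on $e_\alpha$, define
\[
\Psi:={\rm sgn}\Big(z_{-2M}\prod_{0\le t<t'<2M}(z_{-t}-z_{-t'})\Big),\qquad
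\beta:=\min\Big\{|z_{-2M}|,\ \min_{0\le t<t'<2M}\tfrac12|z_{-t}-z_{-t'}|\Big\}.
\]
The function $\beta$ is $1$-Lipschitz for the maximum norm of $(z_{-2M},\ldots,z_0)$. So is $\Psi\beta$, because any segment on which $\Psi$ is not constant contains a zero of $\beta$. Hence $F:=w_{2M}\Psi\beta\in{\rm Lip}_w$. A union bound gives $\mathbb{P}(\beta<u)\le u+2u\binom{2M}2\le4M^2u$, so $\E[\beta]\ge1/(8M^2)$. By \eqref{orth}, every $H\in\cS_{b,d}$ satisfies
\[
\|F-H\|_{L^\alpha}\ge\E[(F-H)\Psi]=w_{2M}\,\E[\beta]\ge\frac{w_{2M}}{8M^2}.
\]

For the lower bound on $e_\infty$, take $c_\omega$ as in Proposition \ref{detwindow} and set $F(\bz^\omega):=w_{n_*}{\rm sgn}(c_\omega)$. The points $\bz^\omega$ are at mutual weighted distance at least $2w_{n_*}$, so the formula $F(\bz):=\min_\omega\{F(\bz^\omega)+\|\bz-\bz^\omega\|_w\}$ extends these values to an element of ${\rm Lip}_w$. For every $H\in\cS_{b,d}$,
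\[
\sup_K|F-H|\sum_\omega|c_\omega|\ \ge\ \sum_\omega c_\omega\big(F(\bz^\omega)-H(\bz^\omega)\big)=w_{n_*}\sum_\omega|c_\omega| .\quad\blacksquare
\]

\end{document}
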